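# Fixed points of Lipschitzian pseudocontractive mappings and zeros of a sum of accretive mappings in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of a closed subspace of $L^p$, $1<p<\infty$. Let $T_1,\dots,T_m$ be Lipschitzian pseudocontractive self-mappings of $C$, let $I-\lambda A$ be nonexpansive on $C$ for some $\lambda>0$, and let $B$ be $m$-accretive with domain in $C$. Under suitable control conditions, we prove that the explicit scheme of Shahzad and Zegeye converges strongly to a point of $\bigcap_iF(T_i)\cap(A+B)^{-1}(0)$ whenever this set is nonempty. The anchor point must lie in $C$ unless $C$ is a nonexpansive retract. For $p=2$ the result contains their theorem. For $p\ne2$ our conditions make the Ishikawa step sizes vanish at a rate tied to the anchor weights. Some such condition is necessary: in $\ell_p$, $p\neq2$, every choice of constant step sizes fails for some linear problem, and slowly vanishing step sizes can fail too. Under two further control conditions, a variant of the same cost treats every Lipschitzian accretive $A$.

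**MSC:** 47H06; 47H09; 47J25

**Keywords:** accretive mappings; fixed points; $L^p$ spaces; pseudocontractive mappings; strong convergence

## 1 Introduction

Let $E$ be a closed linear subspace of a real space $L^p(\mu)$, $1<p<\infty$, and let $C\subset E$ be nonempty, closed and convex. This setting includes Hilbert spaces, $\ell_p$, and the Sobolev spaces $W^{k,p}$. We write $\langle x,f\rangle=\int xf\,d\mu$ and use the duality mapping $j(x)=|x|^{p-2}x$. A mapping $T:C\to C$ is *pseudocontractive* if

$$\langle Tx-Ty,j(x-y)\rangle\le\|x-y\|^p,\qquad x,y\in C.$$

Its fixed point set is denoted by $F(T)$. A possibly set-valued mapping $B$ in $E$ is *accretive* if

$$\langle v-w,j(x-y)\rangle\ge0,\qquad v\in Bx,\ w\in By,$$

and *$m$-accretive* if moreover $\mathcal R(I+\lambda B)=E$ for all $\lambda>0$. The resolvent $J_\lambda=(I+\lambda B)^{-1}$ of an accretive mapping is nonexpansive on its domain, and $T$ is pseudocontractive exactly when $I-T$ is accretive.

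In a Hilbert space, accretive means monotone, and $I-\lambda A$ is nonexpansive exactly when $A$ is $\lambda/2$-inverse strongly monotone. In $E$, the mapping $I-\lambda A$ is nonexpansive for small $\lambda>0$ if $A$ is inverse strongly accretive of order $\min\{p,2\}$ (see [1]).

Ishikawa [2] approximated fixed points of a Lipschitzian pseudocontractive mapping on a compact convex subset of a Hilbert space by

$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=(1-\delta_n)x_n+\delta_nTy_n.\tag{1.1}$$

The one-step Mann process can fail for this class [3]. Takahashi *et al.* [4] obtained strong convergence to a point of $F(T)\cap(A+B)^{-1}(0)$ for nonexpansive $T$. Shahzad and Zegeye used (1.1) to reach pseudocontractive $T$.

**Theorem SZ** [5] *Suppose that $E$ is a Hilbert space, $T:C\to C$ is $L$-Lipschitzian and pseudocontractive, $A:C\to E$ is $\gamma$-inverse strongly monotone, $B$ is maximal monotone with $D(B)\subset C$, and $\mathcal F=F(T)\cap(A+B)^{-1}(0)\ne\emptyset$. For $x_0\in C$ put*

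$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ x_{n+1}=P_C\big[(1-\alpha_n)\big(\theta_nx_n+\delta_nTy_n+\gamma_nJ_{\lambda_n}(x_n-\lambda_nAx_n)\big)\big].\end{cases}\tag{1.2}$$

*Let $\lambda_n$ stay in a compact subset of $(0,2\gamma)$, and let $\theta_n,\delta_n,\gamma_n$ have sum one and stay in a compact subset of $(0,1)$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\delta_n+\gamma_n\le\beta_n\le\beta<1/(1+\sqrt{1+L^2})$, then $x_n\to P_{\mathcal F}(0)$.*

Within Hilbert spaces, finite families of pseudocontractive mappings were treated in [6]. For the inclusion alone, inverse strong monotonicity can be weakened to continuity assumptions on a monotone $A$ [7–9].

Less is known in Banach spaces. López *et al.* [1] studied forward-backward splitting for inverse strongly accretive $A$, and Shehu [10] studied Lipschitzian monotone mappings into the dual space. Neither has a pseudocontractive constraint. Chidume and Zegeye [11] treated one Lipschitzian pseudocontractive mapping by regularization. The common point problem does not reduce to that case by averaging, since opposite right-angle rotations of the plane are accretive and have sum zero. For families, the methods of [12, 13] use resolvents, so a nonlinear equation has to be solved at each step. The proofs for (1.1) and (1.2) rest on Hilbert space identities, and the problem of carrying (1.1) to other spaces is discussed in [14]; see also [15].

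This leads to the following question: *does scheme (1.2) still converge strongly in $L^p$, and with which step sizes?*

In this paper we prove convergence for every $1<p<\infty$ and for finitely many Lipschitzian pseudocontractive mappings (Theorem 3.1). For $p\ne2$, the main requirement is

$$\delta_n\beta_n^{1+\kappa}=o(\alpha_n),\qquad \alpha_n=o(\delta_n\beta_n),\qquad\text{where }\ \kappa=\frac{2p}{|p-2|}.\tag{1.3}$$

For $p=2$ the first relation is not needed, and Theorem SZ is recovered. Theorem 3.3 admits Lipschitzian accretive $A$ under additional control conditions. Theorem 3.4 shows that the step sizes of Theorem SZ fail in $\ell_p$ for every $p\neq 2$. The main new tool is an $L^p$ version of Ishikawa's inequality (Lemma 2.7).

## 2 Preliminaries

We first recall two known results.

**Lemma 2.1** [16] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$ for large $n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

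**Lemma 2.2** [17] *Let $\hat C\subset E$ be closed and convex, let $W:\hat C\to\hat C$ be nonexpansive with $F(W)\ne\emptyset$, and let $u\in\hat C$. Then the solutions of $q_t=tu+(1-t)Wq_t$ converge strongly, as $t\to0^+$, to some $q\in F(W)$.*

We use the following standard consequence. If $\{x_n\}\subset\hat C$ is bounded and $x_n-Wx_n\to0$, then for fixed $t$,

$$\|q_t-x_n\|^p\le t\langle u-q_t,j(q_t-x_n)\rangle+\|q_t-x_n\|^p+o(1).$$

Since $j$ is uniformly continuous on bounded sets, letting $n\to\infty$ and then $t\to0$ gives

$$\limsup_{n\to\infty}\langle u-q,j(x_n-q)\rangle\le0.\tag{2.1}$$

In particular $\langle u-q,j(f-q)\rangle\le0$ for all $f\in F(W)$. This property determines $q$, and we write $q=Q_{F(W)}u$. The mapping $Q_{F(W)}$ is the sunny nonexpansive retraction onto $F(W)$. In a Hilbert space it is the metric projection.

Put $r=\max\{p,2\}$, $h(x)=\|x\|^p/p$, and

$$D_z(a)=h(z+a)-h(z)-\langle a,j(z)\rangle,\qquad N_z(a)=\int(|z|+|a|)^{p-2}a^2\,d\mu,$$

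where the integrand is zero when $a=0$. In this section $c$ and $K$ denote positive constants that depend only on $p$ and $L$ and may change from line to line.

**Lemma 2.3** *For $z,a,b\in E$,*

$$cN_z(a)\le D_z(a)\le\langle a,j(z+a)-j(z)\rangle\le KN_z(a),\tag{2.2}$$

$$|\langle b,j(z+a)-j(z)\rangle|+N_z(a+b)\le K\big(N_z(a)+N_z(b)\big).\tag{2.3}$$

*If $p\ge2$, then*

$$\max\Big\{\|a\|^p,\int|z|^{p-2}a^2\,d\mu\Big\}\le N_z(a)\le(\|z\|+\|a\|)^{p-2}\|a\|^2.\tag{2.4}$$

*If $p\le2$ and $0\le t\le1$, then*

$$(\|z\|+\|a\|)^{p-2}\|a\|^2\le N_z(a)\le\|a\|^p,\qquad t^2N_z(a)\le N_z(ta)\le t^pN_z(a).\tag{2.5}$$

*Proof* These estimates are classical. For real numbers $z$ and $a\neq0$, divide $D_z(a)$ and $a(j(z+a)-j(z))$ by $(|z|+|a|)^{p-2}a^2$. Both quotients are positive continuous functions of $a/z$, with finite positive limits at $0$ and $\pm\infty$. Together with the convexity of $h$, this gives (2.2).

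The function $t\mapsto(|z|+t)^{p-2}t$ increases on $[0,\infty)$, and doubling $t$ multiplies it by at most $2^{r-1}$. Comparing $|a|$ and $|b|$ pointwise therefore gives (2.3). The remaining bounds hold pointwise or follow from Hölder's inequality. □

The next lemma is a version of the mean value theorem for generalized Jacobians (cf. [18]). We include a proof because $C$ may have empty interior.

**Lemma 2.4** *Let $0\in C$, and let $T:C\to C$ be $L$-Lipschitzian and pseudocontractive with $T0=0$. Put $X=\overline{\operatorname{span}}\,C$. For each $y\in C$ there is a linear accretive $M:X\to X$ with $\|M\|\le1+L$ and $My=y-Ty$.*

*Proof* We may assume $y\ne0$. Put $G=I-T:C\to X$. Let $Z\subset C$ be a finite set containing $0$ and $y$. Its convex hull $C_Z$ has nonempty interior in its span $X_Z$. Choose a smooth probability density $\varrho$ on $X_Z$ with compact support in that interior, and for $0<t<1$ define

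$$G_t(x)=\int_{X_Z}G\big((1-t)x+t\xi\big)\varrho(\xi)\,d\xi.$$

This mollification is defined and smooth on a neighbourhood of $C_Z$ in $X_Z$. It is $(1+L)$-Lipschitzian. It is also accretive, because the arguments of $G$ corresponding to $x$ and $x'$ differ by $(1-t)(x-x')$ for every $\xi$. Hence the linear map

$$M_Z=\int_0^1G_t'(sy)\,ds:X_Z\to X$$

has norm at most $1+L$ and satisfies $\langle M_Za,j(a)\rangle\ge0$. Since $M_Zy=G_t(y)-G_t(0)$, we can choose $t$ so that $\|M_Zy-Gy\|\le1/|Z|$.

Order the sets $Z$ by inclusion and take an ultrafilter containing all tails. As $X$ is reflexive, $M_Za$ has a weak limit $Ma$ along this ultrafilter for each $a\in\operatorname{span}C$. The map $M$ is linear and accretive, $\|M\|\le1+L$, and $My=Gy$. Extend it to $X$ by continuity. □

**Lemma 2.5** *Let $M$ be a linear accretive self-mapping of a closed subspace $X\subset E$, with $\|M\|\le1+L$. Let $z\in X$ and $\phi=\langle Mz,j(z)\rangle$.*

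(a) *If $p>2$, then*

$$\|Mz\|^p\le K\Big(\phi+\int|z|^{p-2}|Mz|^2\,d\mu\Big).$$

(b) *If $p<2$, then for all $w\in X$ and $\eta>0$,*

$$\langle Mw,j(z)\rangle\le\eta\phi+K\eta N_z(Mz)+K\eta^{1-p}\|w\|^p.$$

*Proof* (a) Put $v=Mz$ and $\omega=\int|z|^{p-2}v^2\,d\mu$. Since $\|(I+tM)x\|\ge\|x\|$ for all $t\ge0$, the method of continuity shows that $I+M$ is invertible on $X$. Let $a=(I+M)^{-1}v$. Then

$$\|v\|\le(2+L)\|a\|,\qquad M(z-a)=a,\qquad M(z+\sigma a)=(1+\sigma)v-\sigma a.$$

Accretivity at $z-a$ gives $\langle a,j(z-a)\rangle\ge0$. By (2.2), it follows that $\langle a,j(z)\rangle\ge cN_z(a)$. For $0<\sigma\le1$, the monotonicity of $j$ and accretivity at $z+\sigma a$ now give

$$\begin{aligned}c\sigma N_z(a)&\le\sigma\langle a,j(z+\sigma a)\rangle\le(1+\sigma)\langle v,j(z+\sigma a)\rangle\\&\le2\phi+K\int|v|\big(\sigma|z|^{p-2}|a|+\sigma^{p-1}|a|^{p-1}\big)\,d\mu\\&\le2\phi+K\sigma\,\omega^{1/2}N_z(a)^{1/2}+K\sigma^{p-1}N_z(a).\end{aligned}$$

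The last step uses Hölder's inequality, $\|v\|\le(2+L)\|a\|$ and (2.4). As $p>2$, we can fix $\sigma=\sigma(p,L)$ so that the last term is at most half the left side. Then $N_z(a)\le K(\phi+\omega)$, and (a) follows from $\|v\|^p\le(2+L)^pN_z(a)$.

(b) By accretivity at $z+w$, (2.3) and (2.5),

$$\begin{aligned}0&\le\phi+\langle Mw,j(z)\rangle+\langle Mz+Mw,j(z+w)-j(z)\rangle\\&\le\phi+\langle Mw,j(z)\rangle+KN_z(Mz)+K\|w\|^p.\end{aligned}$$

Replace $w$ by $-w/\eta$ and multiply by $\eta$. □

For $0<\beta<1$, define the Ishikawa mapping

$$V_\beta^Tx=(1-\beta)x+\beta T\big((1-\beta)x+\beta Tx\big).$$

**Lemma 2.6** ([2]; see also (3.3) and (3.4) in [5]) *Let $p=2$, and let $T:C\to C$ be $L$-Lipschitzian and pseudocontractive. For $q\in F(T)$ and $x\in C$,*

$$\|V^T_\beta x-q\|^2\le\|x-q\|^2-\beta^2(1-2\beta-L^2\beta^2)\|x-Tx\|^2.$$

We now show that the factor $\beta^2$ survives for every $p$, at the price of an error of higher order.

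**Lemma 2.7** *Let $p\ne2$ and $\kappa=2p/|p-2|$. There are $\beta_*,c,K>0$, depending only on $p$ and $L$, with the following property. If $T:C\to C$ is $L$-Lipschitzian and pseudocontractive, $q\in F(T)$, $x\in C$ and $0<\beta\le\beta_*$, then*

$$\|V^T_\beta x-q\|^p\le(1+K\beta^{2+\kappa})\|x-q\|^p-c\beta^2\|x-q\|^{p-r}\|x-Tx\|^r,\tag{2.6}$$

*where the last term is read as zero if $x=q$.*

*Proof* By translation and scaling, assume $q=0$ and $\|x\|=1$. Put

$$g=x-Tx,\quad\varepsilon=\|g\|,\quad y=x-\beta g,\quad v=y-Ty,\quad w=Ty-Tx,\quad z=V_\beta^Tx.$$

Then $\varepsilon\le1+L$, $\|w\|\le L\beta\varepsilon$, $v+w=(1-\beta)g$ and $z=y+\beta w$. Take $\beta_*\le1/2$ so small that $\varepsilon/2\le\|v\|\le2\varepsilon$. We compare both $x$ and $z$ with the point

$$x'=x-\beta^2g=z+\beta v=y+\beta(v+w).$$

Since $\langle g,j(x)\rangle\ge0$, (2.2) gives

$$h(x')-h(x)\le KN_x(\beta^2g).\tag{2.7}$$

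Let $M$ be given by Lemma 2.4, so that $My=v$.

*Case 1: $p>2$.* Expanding at $y$ and using (2.2)–(2.4) and Lemma 2.5(a), we obtain

$$\begin{aligned}h(x')-h(z)&=\beta\langle v,j(y)\rangle+D_y(\beta(v+w))-D_y(\beta w)\\&\ge\beta\langle v,j(y)\rangle+cN_y(\beta v)-KN_y(\beta w)\\&\ge c\beta^2\Big(\langle My,j(y)\rangle+\int|y|^{p-2}|My|^2\,d\mu\Big)-K\beta^4\varepsilon^2\\&\ge c\beta^2\varepsilon^p-K\beta^4\varepsilon^2.\end{aligned}$$

By (2.4), the right side of (2.7) is at most $K\beta^4\varepsilon^2$. Hence

$$h(z)\le h(x)-\beta^2(c\varepsilon^p-K\beta^2\varepsilon^2).$$

Young's inequality gives $K\beta^2\varepsilon^2\le\frac c2\varepsilon^p+K'\beta^\kappa$, and (2.6) follows.

*Case 2: $p<2$.* Put $\phi=\langle Mz,j(z)\rangle\ge0$. Since $Mz=v+\beta Mw$, we have $N_z(Mz)\le K(N_z(v)+\|w\|^p)$. For $0<\eta\le1$, Lemma 2.5(b) gives

$$\begin{aligned}h(x')-h(z)&=\beta\phi-\beta^2\langle Mw,j(z)\rangle+D_z(\beta v)\\&\ge cN_z(\beta v)-K\eta\beta^2N_z(v)-K\eta^{1-p}\beta^2\|w\|^p.\end{aligned}$$

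By (2.5), $\beta^2N_z(v)\le N_z(\beta v)$. Fixing a small $\eta=\eta(p,L)$, we get

$$h(x')-h(z)\ge cN_z(\beta v)-K\beta^2\|w\|^p.\tag{2.8}$$

To estimate (2.7), we split the measure space. Where $|w|\le|v|$, we have $|g|\le4|v|$ and $|z|\le|x|+5\beta|v|$, so

$$(|x|+\beta|g|)^{p-2}(\beta g)^2\le(|x|+4\beta|v|)^{p-2}(4\beta v)^2\le K(|z|+\beta|v|)^{p-2}(\beta v)^2.$$

Elsewhere $|g|\le4|w|$, and the left side is at most $(4\beta|w|)^p$. Therefore, by (2.5),

$$N_x(\beta^2g)\le\beta^pN_x(\beta g)\le K\beta^pN_z(\beta v)+K\beta^{2p}\|w\|^p.$$

Combine this with (2.7) and (2.8), use $\beta^{2p}\le\beta^2$, and decrease $\beta_*$ to absorb the first term. With (2.5), this yields

$$h(z)\le h(x)-cN_z(\beta v)+K\beta^2\|w\|^p\le h(x)-\beta^2(c\varepsilon^2-K\beta^p\varepsilon^p).$$

Finally, $K\beta^p\varepsilon^p\le\frac c2\varepsilon^2+K'\beta^\kappa$ by Young's inequality. □

In Case 1, uniform convexity alone would give a gain of order $\beta^p\varepsilon^p$ against a loss of order $\beta^4\varepsilon^2$, which is useless for $p\ge4$. Lemma 2.5(a) removes this obstacle.

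## 3 Main result

From now on, the anchor $u$ and the mapping $P$ are chosen in one of two ways:

- $u\in C$ and $P=I$; we then put $\hat C=C$.
- $u\in E$ and $P$ is a nonexpansive retraction of $E$ onto $C$; we then put $\hat C=E$.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a closed subspace $E$ of $L^p(\mu)$, $1<p<\infty$. Let $T_1,\dots,T_m:C\to C$ be $L$-Lipschitzian and pseudocontractive. Let $0<\underline\lambda\le\bar\lambda$, and let $A:C\to E$ be such that $I-\bar\lambda A$ is nonexpansive. Let $B$ be accretive, with $D(B)\subset C$ and $(I-\lambda A)C\subset\mathcal R(I+\lambda B)$ for $\lambda\in[\underline\lambda,\bar\lambda]$; the last inclusion is automatic if $B$ is $m$-accretive. Suppose that*

$$\mathcal F=\bigcap_{i=1}^mF(T_i)\cap(A+B)^{-1}(0)\neq\emptyset.$$

*For $x_0\in C$ and $\lambda_n\in[\underline\lambda,\bar\lambda]$, define*

$$\begin{cases}y_{n,i}=(1-\beta_n)x_n+\beta_nT_ix_n,\qquad i=1,\dots,m,\\ z_n=J_{\lambda_n}(x_n-\lambda_nAx_n),\\ x_{n+1}=P\Big[\alpha_nu+(1-\alpha_n)\Big(\theta_nx_n+\dfrac{\delta_n}m\displaystyle\sum_{i=1}^mT_iy_{n,i}+\gamma_nz_n\Big)\Big],\end{cases}\tag{3.1}$$

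*where $\alpha_n,\beta_n,\theta_n,\delta_n,\gamma_n\in(0,1)$ satisfy:*

(i) $\theta_n+\delta_n+\gamma_n=1$, $\ \delta_n\le(1-\gamma_n)\beta_n$, $\ \sup_n\gamma_n<1$;

(ii) $\sum\alpha_n=\infty$, $\ \alpha_n=o(\gamma_n)$, $\ \alpha_n=o(\delta_n\beta_n)$;

(iii) $\limsup\beta_n<1/(1+\sqrt{1+L^2})$ *if $p=2$, and $\delta_n\beta_n^{1+\kappa}=o(\alpha_n)$ with $\kappa=2p/|p-2|$ if $p\ne2$.*

*Then $\{x_n\}$ converges strongly to $Q_{\mathcal F}u$.*

*Proof* We first identify the limit. Put $S_n=J_{\lambda_n}(I-\lambda_nA)$ and $S=J_{\underline\lambda}(I-\underline\lambda A)$. These are nonexpansive self-mappings of $C$ with fixed point set $(A+B)^{-1}(0)$. As in [1],

$$\|x-Sx\|\le2\|x-S_nx\|,\qquad x\in C.\tag{3.2}$$

Indeed, $z=S_nx$ satisfies $z=J_{\underline\lambda}\big(z+\frac{\underline\lambda}{\lambda_n}(x-z)-\underline\lambda Ax\big)$, so $\|z-Sx\|\le\|x-z\|$.

Fix $\tau\in(0,1/2]$ with $\tau L<1$. For $x\in C$, let $R_ix\in C$ be the unique solution of $w=(1-\tau)x+\tau T_iw$. Being a resolvent of $I-T_i$, the mapping $R_i$ is nonexpansive, $F(R_i)=F(T_i)$, and $\|x-R_ix\|\le\|x-T_ix\|$. Define

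$$W=\frac1{m+1}\Big(S+\sum_{i=1}^mR_i\Big)P:\hat C\to C.$$

This mapping is nonexpansive. Since $E$ is strictly convex and $\mathcal F\ne\emptyset$, we have $F(W)=\mathcal F$ (see [19]). Let $q=Q_{\mathcal F}u$ be given by Lemma 2.2, and put

$$\rho_n=\max\{1+2\|u-q\|,\ \|x_0-q\|,\dots,\|x_n-q\|\}.$$

For later use, the rest of the proof assumes only that $z_n\in C$ and

$$\gamma_n\|z_n-S_nx_n\|=o(\alpha_n\rho_n).\tag{3.3}$$

In (3.1) the left side is zero.

Next we show that $\{x_n\}$ is bounded. Put $t_n=\delta_n/((1-\gamma_n)\beta_n)\in(0,1]$ and

$$\bar x_n=(1-t_n)x_n+\frac{t_n}m\sum_{i=1}^mV_{\beta_n}^{T_i}x_n,\qquad v_n=(1-\gamma_n)\bar x_n+\gamma_nS_nx_n.$$

Then $x_{n+1}=Pw_n$, where

$$w_n=\alpha_nu+(1-\alpha_n)\big(v_n+\gamma_n(z_n-S_nx_n)\big).$$

Condition (ii) implies $\alpha_n\to0$. If $p\ne2$, then (ii) and (iii) imply $\beta_n\to0$. By convexity and Lemma 2.6 or 2.7, for large $n$ we therefore have

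$$\begin{aligned}&(1-\gamma_n)\|\bar x_n-q\|^p+\gamma_n\|S_nx_n-q\|^p\\&\qquad\le(1+\varepsilon_n)\|x_n-q\|^p-c\delta_n\beta_n\|x_n-q\|^{p-r}\sum_{i=1}^m\|x_n-T_ix_n\|^r,\end{aligned}\tag{3.4}$$

with $c>0$ independent of $n$. Here $\varepsilon_n=0$ if $p=2$, and $\varepsilon_n=K\delta_n\beta_n^{1+\kappa}=o(\alpha_n)$ otherwise. In particular $\|v_n-q\|\le(1+\varepsilon_n)\|x_n-q\|$. Together with (3.3), this gives, for large $n$,

$$\|x_{n+1}-q\|\le\alpha_n\|u-q\|+(1-\alpha_n)\rho_n+\tfrac12\alpha_n\rho_n\le\rho_n.$$

Thus $\{\rho_n\}$ is eventually constant, and all the sequences of points above are bounded.

We now prove convergence. If $z=(1-\gamma)a+\gamma b$, then

$$(1-\gamma)h(a)+\gamma h(b)-h(z)=(1-\gamma)D_z(a-z)+\gamma D_z(b-z)\ge\gamma D_z\big((1-\gamma)(b-a)\big).$$

Apply this with $a=\bar x_n-q$, $b=S_nx_n-q$ and $\gamma=\gamma_n$. By Lemma 2.3, boundedness, (i) and (3.4), there is $c_1>0$ such that for large $n$,

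$$\|v_n-q\|^p\le\|x_n-q\|^p-c_1\Gamma_n+o(\alpha_n),$$

where

$$\Gamma_n=\delta_n\beta_n\sum_{i=1}^m\|x_n-T_ix_n\|^r+\gamma_n\|\bar x_n-S_nx_n\|^r.$$

The inequality $\|a+b\|^p\le\|a\|^p+p\langle b,j(a+b)\rangle$ and (3.3) now yield

$$\|x_{n+1}-q\|^p\le(1-\alpha_n)\|x_n-q\|^p+\alpha_nb_n,\tag{3.5}$$

with

$$b_n=p\langle u-q,j(w_n-q)\rangle-c_1(1-\alpha_n)\frac{\Gamma_n}{\alpha_n}+o(1).$$

Suppose that $b_n\ge b_*>0$ along a subsequence. The first term of $b_n$ is bounded, so $\Gamma_n=O(\alpha_n)$ along this subsequence. By (ii), along the same subsequence,

$$x_n-T_ix_n\to0\quad(i=1,\dots,m),\qquad\bar x_n-S_nx_n\to0.$$

Since $\|V^{T_i}_{\beta_n}x_n-x_n\|\le(1+L)\|x_n-T_ix_n\|$, we get $\bar x_n-x_n\to0$. Hence $x_n-S_nx_n\to0$ and $w_n-x_n\to0$. From (3.2) and the bound on $\|x-R_ix\|$, we obtain $x_n-Wx_n\to0$. Then (2.1) gives $\limsup b_n\le0$ along the subsequence, a contradiction.

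Therefore $\limsup b_n\le0$, and (3.5) and Lemma 2.1 give $x_n\to q$. □

Every sequence $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ is admissible. For $p\neq2$ one may take

$$\beta_n=\alpha_n^s,\qquad\delta_n=\beta_n/2,\qquad\gamma_n=1/2,\qquad\frac1{2+\kappa}<s<\frac12.$$

The lower bound on $s$ tends to zero as $p\to2$. Since $\kappa>2$, the choice $s=1/4$ works for all $p$ and all $L$.

Taking $p=2$, $u=0$ and $P=P_C$ gives the following corollary. It contains Theorem SZ, because $\delta_n+\gamma_n\le\beta_n$ implies $\delta_n\le(1-\gamma_n)\beta_n$.

**Corollary 3.2** *Let $E,C,T,A,B$ and $\mathcal F$ be as in Theorem SZ. Suppose that $0<\inf_k\lambda_k\le\lambda_n\le2\gamma$ and that (i)–(iii) hold with $p=2$. Then the sequence (1.2) converges strongly to the minimum-norm point of $\mathcal F$.*

To weaken the assumption on $A$, we evaluate it at the previous auxiliary point, a device that goes back to Popov [20].

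**Theorem 3.3** *Let $E,C,T_1,\dots,T_m$ be as in Theorem 3.1. Let $A:C\to E$ be accretive and $L_A$-Lipschitzian, let $B$ be $m$-accretive with $D(B)\subset C$, and suppose that $\mathcal F\ne\emptyset$. Fix $\lambda>0$ with $\lambda L_A<1$ and $z_{-1}\in C$. Replace the second line of (3.1) by*

$$z_n=J_\lambda(x_n-\lambda Az_{n-1}).$$

*Assume (i)–(iii) and*

(iv) $\beta_{n+1}/\beta_n\to1$ *and* $\gamma_n\beta_n=o(\alpha_n)$.

*Then $\{x_n\}$ converges strongly to $Q_{\mathcal F}u$.*

*Proof* Put $k=\lambda L_A$. For $x\in C$, let $Sx$ be the fixed point of the $k$-contraction $z\mapsto J_\lambda(x-\lambda Az)$ of $C$. Then $S$ is the resolvent of the accretive mapping $A+B$. It is therefore nonexpansive, and $F(S)=(A+B)^{-1}(0)$. The proof of Theorem 3.1 applies with $S_n=S$ once (3.3) is verified.

Conditions (ii) and (iv) give $\beta_n\to0$ and $\gamma_n=o(\delta_n)$. Hence $\alpha_n,\delta_n,\gamma_n\le\beta_n$ for large $n$. With $e_n=\|z_n-Sx_n\|$, it follows that

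$$\|x_{n+1}-x_n\|\le\|w_n-x_n\|\le K\beta_n\rho_n+\gamma_ne_n,$$

and so

$$e_{n+1}\le k\|z_n-Sx_{n+1}\|\le k(1+\gamma_n)e_n+K\beta_n\rho_n.$$

Fix $k'\in(k,1)$. Since $\rho_n$ is nondecreasing and $\beta_{n+1}/\beta_n\to1$, for large $n$ we have

$$\frac{e_{n+1}}{\beta_{n+1}\rho_{n+1}}\le k'\frac{e_n}{\beta_n\rho_n}+2K.$$

Thus $e_n=O(\beta_n\rho_n)$, and (iv) gives (3.3). □

For example, (i)–(iv) hold for every $p$ with $\alpha_n=1/(n+2)$, $\beta_n=2\delta_n=\alpha_n^{1/4}$ and $\gamma_n=\alpha_n^{7/8}/2$.

We next show that, for $p\ne2$, condition (iii) cannot be replaced by a smallness bound on $\beta_n$, or even by $\beta_n\to0$.

**Theorem 3.4** *Let $1<p<\infty$, $p\ne2$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Consider (3.1) with $m=1$, $C=E$, $B=0$ and $u=0$.*

(a) *Fix $L>1$, $\lambda>0$ and $\beta,\theta,\delta,\gamma\in(0,1)$ with $\theta+\delta+\gamma=1$. On some finite-dimensional $\ell_p$ space there are linear mappings $T$ and $A$, with $T$ pseudocontractive, $\|T\|\le L$, $\|I-\lambda A\|<1$ and $\mathcal F=\{0\}$, for which these constant parameters give $\|x_n\|\to\infty$ from some $x_0$.*

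(b) *On $\ell_p$ there are linear mappings $T$ and $A$ as in Theorem 3.1, and parameters satisfying (i), (ii) and $\beta_n\to0$, such that $\{x_n\}$ is unbounded for some $x_0$.*

*Proof* (a) First let $p>2$. Consider a probability space made of $l$ pairs of atoms, where each atom of the $k$th pair has mass $\mu_k/2$. Its $L^p$ space is isometric to $\ell_p^{2l}$. Let $e_k$ take the values $\pm\mu_k^{-1/2}$ on the $k$th pair and vanish elsewhere. The $e_k$ have mean zero and are orthonormal in $L^2$. Define

$$Ux=\sum_{i<k}\Big(\int xe_i\Big)e_k,\qquad Tx=\Big(\int x\Big)\mathbf 1-\eta Ux,$$

where $0<\eta\le L-1$ will be fixed independently of $l$. Put $p_0=\min\{p,3\}$. For $s\in\{p_0,p\}$,

$$\|U\|_{L^s\to L^s}\le\sum_{i<k}(\mu_i/\mu_k)^{1/2-1/s}.$$

Choose the masses to increase so fast that both sums are at most one. Then $\|T\|\le L$.

We check that $T$ is pseudocontractive. By homogeneity and continuity, it suffices to consider $x=\mathbf 1+d$ with $\int d=0$. The scalar function $\psi(t)=j(1+t)-1$ satisfies

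$$t\psi(t)\ge c(t^2+|t|^p),\qquad|\psi(t)-(p-1)t|\le K(|t|^{p_0-1}+|t|^{p-1}),$$

with constants depending only on $p$. With $d_k=\int de_k$, Bessel's inequality gives

$$\int d\,Ud=\sum_{i<k}d_id_k\ge-\tfrac12\|d\|_2^2.$$

Using Hölder's inequality, the two bounds on $U$, and $|t|^{p_0}\le t^2+|t|^p$, we find

$$\langle x-Tx,j(x)\rangle=\int\psi(d)(d+\eta Ud)\ge(c-K'\eta)\big(\|d\|_2^2+\|d\|_p^p\big),$$

where $K'$ depends only on $p$. Fixing $\eta\le c/K'$ makes $T$ pseudocontractive for every $l$.

Put $\Phi(t)=(1-\beta)t+\beta t^2$, so that $Ty_n=\Phi(T)x_n$, and let

$$Y=I+\frac\delta\gamma\big(I-\Phi(T)\big).$$

Then $Y\mathbf 1=\mathbf 1$. Choose $\tau>0$ with $\Phi(-\eta\tau)=1+\gamma/\delta$. On the span of the $e_k$ we have $T=-\eta U$, and hence $Y=(c_1I+c_2U)(U-\tau I)$ with $c_1,c_2$ independent of $l$. Put $\rho=1+1/\tau$ and $d=\sum_{k=1}^l\rho^ke_k$. Summing a geometric series gives

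$$(U-\tau I)d=-\tau\rho\sum_{k=1}^le_k.$$

Since $\|U\|_{L^2\to L^2}\le l$, we have $\|Yd\|_2=O(l^{3/2})$, whereas $\|d\|_2\ge\rho^l$. Fix $l$ so that $\|Yd\|_2<\|d\|_2$.

For any $f$ of mean zero,

$$\|\mathbf 1+tf\|_p^p=1+\tfrac12p(p-1)t^2\|f\|_2^2+o(t^2).$$

Therefore $x_0=\mathbf 1+td$ satisfies $\|Yx_0\|_p<\|x_0\|_p$ for small $t>0$. Choose $\varepsilon>0$ with $\|Yx_0+\varepsilon x_0\|_p<\|x_0\|_p$. There is then a linear $S$ of rank one with $\|S\|<1$ and $Sx_0=Yx_0+\varepsilon x_0$. By the definition of $Y$,

$$\big(\theta I+\delta\Phi(T)+\gamma S\big)x_0=(1+\gamma\varepsilon)x_0.\tag{3.6}$$

Put $A=(I-S)/\lambda$. Then $\mathcal F=\{0\}$ and $x_{n+1}=(1-\alpha_n)(1+\gamma\varepsilon)x_n$, so $\|x_n\|\to\infty$.

If $p<2$, carry out this construction for the conjugate exponent and pass to $T^*$ and $S^*$. The norms are unchanged. The mapping $T^*$ is pseudocontractive because the two duality mappings are inverse to each other. The adjoint of the operator in (3.6) has the same real eigenvalue, and we take a corresponding eigenvector as $x_0$.

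(b) For $k\ge1$, take the example $E^{(k)},T^{(k)},A^{(k)}$ of (a) with

$$L=2,\quad\lambda=1,\quad\gamma=1/4,\quad\beta=\beta^{(k)}=1/(k+10),\quad\delta=\beta^{(k)}/2.$$

The $\ell_p$-direct sums $T$ and $A$ satisfy the operator assumptions of Theorem 3.1 with $\underline\lambda=\bar\lambda=1$, and $\mathcal F=\{0\}$. Use the $k$th set of parameters for $n_k\le n<n_{k+1}$, where $0=n_1<n_2<\cdots$ are chosen inductively.

Every step acts invertibly on every summand, since $\theta_n>4\delta_n+\gamma_n$. Given $n_1,\dots,n_k$, we can therefore choose the $k$th component of $x_0$, of norm $2^{-k}$, so that the $k$th component of $x_{n_k}$ is a nonzero multiple of the eigenvector found in (a). Then take $n_{k+1}$ so large that this component has norm at least $k$ at time $n_{k+1}$, and that $\alpha_n\le(\beta^{(k+1)})^3$ for all $n\ge n_{k+1}$. Conditions (i) and (ii) hold, $\beta_n\to0$, and $\{x_n\}$ is unbounded. □

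## 4 Applications

We turn to variational inequalities in the form considered by Aoyama *et al.* [21]:

$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,j(y-x)\rangle\ge0\text{ for all }y\in C\}.$$

Suppose that there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$. By [22], for $x\in C$ and $z\in E$ we have $x=Q_Cz$ exactly when $\langle z-x,j(y-x)\rangle\le0$ for all $y\in C$.

**Theorem 4.1** *Let $E,C,T_1,\dots,T_m$ be as in Theorem 3.1, and suppose that $Q_C$ exists. Let $A:C\to E$ be accretive and $L_A$-Lipschitzian, with $\mathcal F=\bigcap_iF(T_i)\cap\mathrm{VI}(C,A)\ne\emptyset$. In (3.1) take $P=Q_C$ and*

$$z_n=Q_C(x_n-\lambda Az_{n-1}),\qquad z_{-1}\in C,\quad\lambda>0,\quad\lambda L_A<1.$$

*If (i)–(iv) hold, then $x_n\to Q_{\mathcal F}u$. If $I-\bar\lambda A$ is nonexpansive, the same conclusion holds under (i)–(iii) with $z_n=Q_C(x_n-\lambda_nAx_n)$ and $0<\underline\lambda\le\lambda_n\le\bar\lambda$.*

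*Proof* For $x\in C$ define

$$Bx=\{v\in E:\langle v,j(y-x)\rangle\le0\text{ for all }y\in C\}.$$

Adding the defining inequalities at two points shows that $B$ is accretive. Moreover, $z\in x+\lambda Bx$ exactly when $x=Q_Cz$. Hence $B$ is $m$-accretive, $J_\lambda=Q_C$, and $(A+B)^{-1}(0)=\mathrm{VI}(C,A)$. Apply Theorems 3.3 and 3.1. □

No retraction onto $C$ is needed for common fixed points.

**Corollary 4.2** *Let $E,C,T_1,\dots,T_m$ be as in Theorem 3.1, and let $S:C\to C$ be nonexpansive with $\mathcal F=\bigcap_iF(T_i)\cap F(S)\ne\emptyset$. In (3.1) take $u\in C$, $P=I$ and $z_n=Sx_n$. If (i)–(iii) hold, then $x_n\to Q_{\mathcal F}u$.*

*Proof* Apply Theorem 3.1 with $A=I-S$, $\underline\lambda=\bar\lambda=1$, and $B$ the zero mapping with domain $C$. □

**Remark 4.3** Theorems 3.1 and 4.1 extend Theorems 3.1 and 4.1 of [5] from Hilbert spaces to closed subspaces of $L^p$, and from one pseudocontractive mapping to finitely many. For $p\neq2$ the control conditions differ from those of [5], as Theorem 3.4 shows they must. Corollary 4.2 with $S=I$ solves the common fixed point problem of [6] in $L^p$ with two evaluations of each mapping per step.

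**Remark 4.4** For $p\ne2$, the limit $Q_{\mathcal F}u$ need not be the point of $\mathcal F$ nearest to $u$. Theorem 3.4 shows that $\beta_n$ must be tied to $\alpha_n$, but we do not claim that the exponent $\kappa$ in (iii) is optimal.
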